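\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algpseudocode}
\usepackage[section]{algorithm}
\usepackage[margin=1in]{geometry}
\renewcommand{\b}{{\bm b}}
\renewcommand{\c}{{\bm c}}
\renewcommand{\r}{{\bm r}}
\newcommand{\s}{{\bm s}}
\newcommand{\e}{{\bm e}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bz}{{\bm 0}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\bigO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Optimal Perturbation Exponent of the Primal-Dual Frank-Wolfe Algorithm FWLP-P is 2/3}
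\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given bounds on a primal-dual solution, the algorithm FWLP-P of Hough and Vavasis solves a linear program by alternating Frank-Wolfe steps with a quadratic perturbation of weight $\mu_k=k^{-1/2}$. Its error after $k$ iterations is $\bigO(k^{-1/2})$. We study how far this can be improved by changing the weights. We show that $\mu_k=k^{-2/3}$ gives error $\bigO(k^{-2/3})$. Our main result is a matching lower bound. For every nonincreasing sequence of weights such that $k\mu_k$ is nondecreasing or bounded, there is an LP with at most two equality constraints and five variables, and a starting point, for which the error exceeds a positive multiple of $k^{-2/3}$ infinitely often. Among the weights $k^{-\alpha}$, only $\alpha=2/3$ attains the rate $k^{-2/3}$ in the worst case. This separates FWLP-P from closely related alternating methods that are now known to converge at or near the rate $1/k$.
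\end{abstract}

\section{Introduction}
First-order methods are a natural choice for linear programs that are too large for matrix factorizations. The algorithms FWLP and FWLP-P of Hough and Vavasis \cite{HV} are attractive in this setting because an iteration may need only a few columns of the constraint matrix. Their guarantees are weak, however, and one would like to know how much of this is inherent.

Both algorithms address the pair of problems
\begin{equation}\label{eq:lp}
\min\{\c^T\x: A\x=\b,\ \x\ge\bz\},\qquad \max\{\b^T\y:A^T\y\le\c\},
\end{equation}
with $A\in\R^{m\times n}$, by seeking a saddle point of $\cL(\x,\y):=\c^T\x+\y^T(\b-A\x)$ over
\[
\Delta:=\{\x\ge\bz:\|\x\|_1\le\xi\}\quad\mbox{and}\quad\Gamma:=[-\eta,\eta]^m.
\]
By an \emph{instance} we mean data $(A,\b,\c,\xi,\eta)$ for which \eqref{eq:lp} has an optimal pair with $2\|\x^*\|_1\le\xi$ and $2\|\y^*\|_\infty\le\eta$. FWLP alternates primal and dual Frank-Wolfe steps. FWLP-P perturbs each subproblem by $\mu_k\|\cdot\|^2/2$ with $\mu_k=k^{-1/2}$, and its error is shown in \cite{HV} to be $\bigO(k^{-1/2})$.

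We prove that the weights $k^{-2/3}$ give error $\bigO(k^{-2/3})$ on every instance. We then prove that no nonincreasing weights with $k\mu_k$ nondecreasing or bounded give error $o(k^{-2/3})$ on all instances from all starting points. The bad instance and starting point may depend on the weights, but they do not depend on the number of iterations, and $m\le2$, $n\le5$. For $\mu_k=\gamma k^{-\alpha}$ with $\alpha\ne2/3$, the lower bound is worse than $k^{-2/3}$ by a power of $k$.

Recent work would lead one to expect a different answer. FWLP-P is an alternating form of dual averaging \cite{Nesterov} with the Euclidean regularizer. For Legendre regularizers with sufficiently smooth conjugates, the alternating method was shown to have rate $k^{-2/3}$ by Wibisono et al.\ \cite{WTP}. This was improved to $k^{-4/5}$ by Katona et al.\ \cite{KWW} and to $(\log k)/k$ by Nan and Kroer \cite{NK}. Alternating projected gradient descent has rate $1/k$ in every matrix game if its constant step-size is small enough \cite{NIKD}. None of these results covers FWLP-P, which projects accumulated gradients and whose conjugates have discontinuous second derivatives. Our upper bound uses the modified energy of \cite{WTP}, and replaces their third-derivative bound by an estimate for projections onto $\Delta$ and $\Gamma$. Our lower bound shows that the later improvements have no counterpart for the weights above.

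The closest lower bounds that we know of concern either adversarial losses \cite{HLLZ} or methods without regularization. In particular, Lazarsfeld et al.\ \cite{LPSS} prove a square-root lower bound for alternating fictitious play, and Abernethy et al.\ \cite{ALW} obtain arbitrarily slow polynomial rates for simultaneous fictitious play. Our main difficulty lies in a different regime, where the effective step-size $1/(k\mu_k)$ tends to zero. The discretization errors then shrink and tend to cancel, and they must be made to add up forever on one LP. We borrow two ideas from dynamical systems. Best-response dynamics give rise to piecewise linear Hamiltonian flows that can be chaotic \cite{vS}, and one can gain energy by choosing the itinerary of a chaotic orbit \cite{GT}.

Section~\ref{sec:alg} states the algorithm with general weights, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:easy} disposes of large and of very small weights. The main construction is in Section~\ref{sec:hard}, and Section~\ref{sec:final} combines the cases.

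\section{FWLP-P with general weights}\label{sec:alg}
A \emph{schedule} is a nonincreasing sequence of weights $\mu_k>0$. We put
\[
\lambda_k:=k\mu_k,\qquad \lambda_k':=k\mu_{k-1},
\]
and call the schedule \emph{regular} if $\lambda_k$ is nondecreasing or bounded. Every schedule $\gamma k^{-\alpha}$ with $\gamma>0$ and $\alpha\ge0$ is regular. For $\mu_k=k^{-1/2}$, Algorithm~\ref{alg:p} is FWLP-P in its projection form.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require An instance, a schedule, and a starting point $\x_1\ge\bz$, $\y_1\in\Gamma$.
\For{$k=1,2,\ldots$}
\State $\r_{k+1}:=\proj_\Delta((A^T\y_k-\c)/\mu_k)$ and $\x_{k+1}:=(k\x_k+\r_{k+1})/(k+1)$.
\State $\s_{k+1}:=\proj_\Gamma((\b-A\x_{k+1})/\mu_k)$ and $\y_{k+1}:=(k\y_k+\s_{k+1})/(k+1)$.
\EndFor
\end{algorithmic}
\caption{FWLP-P with weights $\mu_k$.}\label{alg:p}
\end{algorithm}

We measure the error by the primal-dual gap
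\[
\M_k:=\max_{\s\in\Gamma}\cL(\x_k,\s)-\min_{\r\in\Delta}\cL(\r,\y_k)=I_k+\c^T\x_k-\b^T\y_k,
\]
where $I_k:=\eta\|\b-A\x_k\|_1+\xi\max(0,\max_j[A^T\y_k-\c]_j)$ is the infeasibility. Lemmas 3 and 4 of \cite{HV} give $\c^T\x_k-\b^T\y_k\ge-I_k/2$, and hence
\[
\M_k\le I_k+|\c^T\x_k-\b^T\y_k|\le3\M_k.
\]
Thus $\M_k$ is equivalent to the usual LP error.

It is convenient to work with $\bu_k:=k(A^T\y_k-\c)$ and $\bv_k:=k(\b-A\x_k)$, for which
\begin{equation}\label{eq:uv}
\begin{aligned}
\bv_{k+1}&=\bv_k+\b-A\r_{k+1}, &\qquad \r_{k+1}&=\proj_\Delta(\bu_k/\lambda_k),\\
\bu_{k+1}&=\bu_k+A^T\s_{k+1}-\c, & \s_{k+1}&=\proj_\Gamma(\bv_{k+1}/\lambda'_{k+1}).
\end{aligned}
\end{equation}
Multiplying the schedule by $\rho>0$ produces the same iterates as dividing $(A,\b,\c)$ by $\rho$. A lower bound for a constant multiple of a schedule therefore gives one for the schedule itself.

\section{Convergence analysis for power-law weights}\label{sec:upper}
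We first derive a recursion whose error terms are those of the trapezoid rule. A single such error can be of second order in the step length. We then show that the errors are of third order on average.

\subsection{Deriving the recursion}
For $C\in\{\Delta,\Gamma\}$ let $\phi_C(\bp):=\max_{\r\in C}(\bp^T\r-\|\r\|^2/2)$, a convex function with gradient $\proj_C$. For points $\bp,\hat\bp$ with projections $\r,\hat\r$, define
\[
\tau_C(\bp,\hat\bp):=\phi_C(\hat\bp)-\phi_C(\bp)-\tfrac12(\r+\hat\r)^T(\hat\bp-\bp).
\]
The number $B:=\phi_C(\hat\bp)-\phi_C(\bp)-\r^T(\hat\bp-\bp)$ lies in $[0,\|\hat\bp-\bp\|^2/2]$. Averaging the two expressions $\hat\bp^T\hat\r-\|\hat\r\|^2/2$ and $B+\hat\bp^T\r-\|\r\|^2/2$ for $\phi_C(\hat\bp)$, we find that for any $\lambda,\hat\lambda$,
\begin{multline}\label{eq:identity}
\hat\lambda\phi_C(\hat\bp)-\lambda\phi_C(\bp)-\tfrac12(\r+\hat\r)^T(\hat\lambda\hat\bp-\lambda\bp)\\
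=\lambda\tau_C(\bp,\hat\bp)+\tfrac14(\hat\lambda-\lambda)\left(2B-\|\r\|^2-\|\hat\r\|^2\right).
\end{multline}
Let $\delta_k$ be the right-hand side for $C=\Delta$, weights $\lambda_k,\lambda_{k+1}$, and points $\bu_k/\lambda_k$, $\bu_{k+1}/\lambda_{k+1}$. Define $\delta'_k$ in the same way from $\Gamma$, $\lambda'$ and $\bv$. Expanding shows that
\begin{multline*}
\tfrac12(\r_{k+1}+\r_{k+2})^T(A^T\s_{k+1}-\c)+\tfrac12(\s_k+\s_{k+1})^T(\b-A\r_{k+1})+\c^T\r_{k+1}-\b^T\s_{k+1}\\
=\tfrac12\cL(\r_{k+1},\s_k)-\tfrac12\cL(\r_{k+2},\s_{k+1}).
\end{multline*}
With \eqref{eq:uv} and \eqref{eq:identity}, this gives for $k\ge2$ the recursion
\begin{equation}\label{eq:rec}
E_{k+1}=E_k+\delta_k+\delta_k',
\end{equation}
where the potential is
\[
E_k:=\lambda_k\phi_\Delta(\bu_k/\lambda_k)+\lambda'_k\phi_\Gamma(\bv_k/\lambda'_k)+k(\c^T\x_k-\b^T\y_k)+\tfrac12\cL(\r_{k+1},\s_k).
\]

\subsection{Bounding the trapezoid errors}
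\begin{lemma}\label{lem:trap}
Suppose the first differences of $\bp_0,\ldots,\bp_N$ have norm at most $D$ and the second differences have norm at most $D'$. Then
\[
\sum_{k=0}^{N-1}|\tau_C(\bp_k,\bp_{k+1})|\le2\ell\,(D^2+NDD'),
\]
where $\ell=1$ for $C=\Gamma$ and $\ell=1+\lfloor\log_2n\rfloor$ for $C=\Delta$.
\end{lemma}
\begin{proof}
Take $D,D'$ as small as possible. Both sides are then continuous in the points, so we may assume that the piecewise affine functions used below are affine near each $\bp_k$. Let $\bp(t)$ interpolate the points linearly and let $\r(t):=\proj_C(\bp(t))$. On each of its pieces, $\proj_C$ is an orthogonal projection onto an affine subspace. Between integers, the second derivative of $\phi_C(\bp(t))$ is therefore the step function $\|\dot\r\|^2$, and
\[
\tau_C(\bp_k,\bp_{k+1})=\int_0^1(\tfrac12-t)\,\|\dot\r(k+t)\|^2\,dt.
\]
In absolute value this is at most $1/8$ of the variation of $\|\dot\r\|^2$ on $(k,k+1)$. Write $[\cdot]$ for the jump of a function. It suffices to find a step function $W$ such that
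\begin{equation}\label{eq:W}
|W|\le7\ell D^2,\qquad |[W]|\le14\ell DD'\mbox{ at integers},\qquad [W]\ge\big|[\|\dot\r\|^2]\big|\mbox{ elsewhere},
\end{equation}
since the variations then sum to at most $14\ell(D^2+NDD')$.

For $\Gamma$, take $W:=\sum_i\epsilon_i\dot p_i|\dot p_i|$, where $\epsilon_i=\sgn p_i$ if $|p_i|>\eta$ and $\epsilon_i=0$ otherwise. When $p_i$ crosses $\pm\eta$, the $i$th term increases by $\dot p_i^2$, while $\dot r_i^2$ changes by $\pm\dot p_i^2$. This is the third property in \eqref{eq:W}. The first is clear, and the second follows from $\big|x|x|-y|y|\big|\le(|x|+|y|)|x-y|$ and the Cauchy-Schwarz inequality.

For $\Delta$, we have $r_i=\max(p_i-\theta,0)$, where $\theta\ge0$ is the multiplier of $\|\r\|_1\le\xi$. For $0\le l<\ell$ let
\[
\theta_l(\bp):=\max\Big(0,\ \max_{|J|\ge2^l}\frac{\sum_{i\in J}p_i-\xi}{|J|}\Big).
\]
This function is convex and $2^{-l/2}$-Lipschitz. Every index set $J$ satisfies $\sum_{i\in J}(p_i-\theta)\le\xi$, with equality for the support of $\r$ if $\theta>0$. Hence $\theta=\theta_l$ whenever the support has at least $2^l$ elements. Take
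\[
W:=\sum_i\dot r_i|\dot r_i|+6\|\dot\bp\|\sum_{l=0}^{\ell-1}2^{l/2}\,\dot\theta_l .
\]
The first two properties follow as before, because $\dot\r$ and $2^{l/2}\dot\theta_l$ are images of $\dot\bp$ under linear maps of norm at most $1$ that do not change at integers.

For the third, let $J$ be the support of $\r(t)$ at a noninteger $t$. If $i\notin J$, the one-sided derivatives satisfy $\dot r_i^-\le0\le\dot r_i^+$, so $[\dot r_i|\dot r_i|]\ge|[\dot r_i^2]|$. If $J\neq\emptyset$, choose $l$ with $2^l\le|J|<2^{l+1}$. Then $\theta=\theta_l$ near $t$, and $[\dot r_i]=-[\dot\theta_l]$ for $i\in J$. Therefore
\[
\sum_{i\in J}\Big(\big|[\dot r_i^2]\big|-[\dot r_i|\dot r_i|]\Big)
\le2[\dot\theta_l]\sum_{i\in J}(|\dot r_i^-|+|\dot r_i^+|)
\le4\sqrt{|J|}\,\|\dot\bp\|\,[\dot\theta_l]
\le6\cdot2^{l/2}\|\dot\bp\|\,[\dot\theta_l].
\]
All the jumps $[\dot\theta_{l'}]$ are nonnegative by convexity, so \eqref{eq:W} holds.
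\end{proof}

\begin{theorem}\label{thm:upper}
Let $\mu_k=\gamma k^{-\alpha}$ with $1/2<\alpha<1$, and let $(\x_1,\y_1)\in\Delta\times\Gamma$. On every instance,
\[
\M_k=\bigO\big(k^{-\alpha}+k^{2\alpha-2}\log(2n)\big).
\]
The constant depends only on $\alpha$, $\gamma$, and an upper bound for $\|A\|$, $\|\b\|$, $\|\c\|$, $\xi$ and $\sqrt m\,\eta$. In particular, $\alpha=2/3$ gives $\M_k=\bigO(k^{-2/3}\log(2n))$.
\end{theorem}
\begin{proof}
The vectors $\bu_k,\bv_k$ are $\bigO(k)$, and their first differences are $\bigO(1)$. For $i=0,1,2$, the $i$th differences of $1/\lambda_k$ and $1/\lambda_k'$ are $\bigO(k^{\alpha-1-i})$. Thus $\bu_k/\lambda_k$ and $\bv_k/\lambda_k'$ have first differences $\bigO(k^{\alpha-1})$, and so do their projections. By \eqref{eq:uv}, the second differences of $\bu_k,\bv_k$ are $\bigO(k^{\alpha-1})$, so those of $\bu_k/\lambda_k$ and $\bv_k/\lambda'_k$ are $\bigO(k^{2\alpha-2})$. It follows that
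\[
\sum_{N\le k<2N}(|\delta_k|+|\delta'_k|)=\bigO\big(N^{1-\alpha}\cdot N^{3\alpha-2}\log(2n)+N^{1-\alpha}\big).
\]
Here the first term comes from Lemma~\ref{lem:trap} and the second from the last term of \eqref{eq:identity}. Summing \eqref{eq:rec} over dyadic ranges gives $E_k=\bigO(k^{2\alpha-1}\log(2n)+k^{1-\alpha})$. Finally, the definition of $\phi_C$ yields $k\M_k\le E_k+\lambda_k\xi^2/2+\lambda_k'm\eta^2/2+\bigO(1)$.
\end{proof}

\section{Lower bounds for large and for small weights}\label{sec:easy}
Large weights bias the iterates. The next lemma also shows that the rate in \cite{HV} is exact for the weights used there.

\begin{lemma}\label{lem:large}
Let $m=n=1$, $A=b=c=1$ and $\xi=\eta=2$. For every schedule, starting point and $N\ge2$, some $k$ with $\lfloor N/2\rfloor\le k\le N$ has $\M_k\ge\min(\mu_N,1)/4$.
\end{lemma}
\begin{proof}
In this instance $\M_k\ge|1-x_k|+|1-y_k|$. Let $J=\lfloor N/2\rfloor$, and write the largest $\M_k$ in the range as $\epsilon\min(\mu_N,1)$. Then $|s_k|\le|1-x_k|/\mu_{k-1}\le\epsilon$ for $J<k\le N$, so
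\[
N(1-\epsilon)\le Ny_N=Jy_J+\sum_{J<k\le N}s_k\le N/2+N\epsilon.
\]
Hence $\epsilon\ge1/4$.
\end{proof}

With very small weights the algorithm can coincide with FWLP. The following example is in the spirit of \cite{LPSS}.

\begin{lemma}\label{lem:small}
Let $A=(6,\,-2)$, $b=2$, $\c=(3,-1)^T$, $\xi=1$ and $\eta=3/2$, and start at $\x_1=(1/6,0)^T$, $y_1=1/2$. If $(k+1)\mu_k\le2/3$ for all $k$, then $\M_k\ge k^{-1/2}$ infinitely often.
\end{lemma}
\begin{proof}
The pair $\x^*=(1/3,0)^T$, $y^*=1/2$ is optimal, so this is an instance. Let $Y_k:=k(y_k-1/2)$, so that $\bu_k=(6Y_k,-2Y_k)^T$ and $(v_1,Y_1)=(1,0)$. While $v$ is an odd integer and $Y$ is an integer, \eqref{eq:uv} reads as follows. First add $-4$, $2$ or $4$ to $v$, according as $Y$ is positive, zero or negative. Then add $1$ or $-2$ to $Y$, according as the new $v$ is positive or negative. This keeps $v$ odd and $Y$ integral. With the number of iterations above each arrow, we obtain for $l\ge0$
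{\small
\begin{align*}
(8l+1,0)&\xrightarrow{2l+1}(3,2l+1)\xrightarrow{l+1}(-4l-1,-1)\xrightarrow{l}(-1,-2l-1)\xrightarrow{2l+1}(8l+3,0),\\
(8l+3,0)&\xrightarrow{2l+2}(1,2l+2)\xrightarrow{l+1}(-4l-3,0)\xrightarrow{l+1}(-1,-2l-2)\xrightarrow{2l+2}(8l+7,0),\\
(8l+7,0)&\xrightarrow{2l+3}(1,2l+3)\xrightarrow{l+2}(-4l-7,-1)\xrightarrow{l+1}(-3,-2l-3)\xrightarrow{2l+3}(8l+9,0).
\end{align*}}%
The three lines take $18(l+1)$ iterations. At $k=1+9l(l+1)$ we therefore have $Y_k=0$ and $k\M_k=v_k=8l+1\ge\sqrt k$.
\end{proof}

\section{A lower bound for intermediate weights}\label{sec:hard}
For a large parameter $a$, consider the instance
\begin{equation}\label{eq:hard}
A=\begin{pmatrix}1&-1&a&-a\\1&-1&-a&a\end{pmatrix},\qquad \b=\bz,\quad\c=\bz,\quad\xi=1,\quad\eta=\tfrac12,
\end{equation}
for which $(\bz,\bz)$ is an optimal pair. We will see that the iterates follow a flow that conserves $k\M_k$, except for a small kick each time a projection passes from one vertex to another. The kick depends on the fractional part of the time of passage, which we call its phase. The flow has an orbit for every sequence of signs, and we use signs far in the future to adjust the present phases.

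\subsection{Deriving the flow and its return map}
Write $\bu=(Q,-Q,q,-q)^T$ and $\bv=(P+p,P-p)^T$. Then $k\M_k$ is the value at $(\bu_k,\bv_k)$ of
\[
H:=\max(|Q|,|q|)+\max(|P|,|p|).
\]
When both projections are the maximizing vertices, the increments in \eqref{eq:uv} are the velocities of the flow
\[
(\dot Q,\dot q)=\begin{cases}(\sgn P,0),&|P|>|p|,\\(0,a\sgn p),&|P|<|p|,\end{cases}
\qquad
(\dot P,\dot p)=\begin{cases}(-\sgn Q,0),&|Q|>|q|,\\(0,-a\sgn q),&|Q|<|q|,\end{cases}
\]
which conserves $H$. A \emph{primal event} occurs when the two largest entries of $\bu$ cross, and a \emph{dual event} when an entry of $\bv$ crosses zero. The \emph{speed} of the event is the absolute rate of change of the difference of the two entries, or of the one entry, respectively.

A \emph{state} $Z=(t,R,\z)$, with $\z=(q_0,p_0)$, denotes the motion
\[
(Q,q,P,p)(T)=(R+T-t,\ q_0,\ t-T,\ p_0).
\]
If $|q_0|,|p_0|<R/4$, it solves the flow near the time $T=t-R/2$, with $H=R$. Suppose $p_0>0$, and define
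\begin{equation}\label{eq:round}
\begin{aligned}
g&=p_0-(R-p_0-q_0)/a,& p_1&=p_0-2g/a,& q_1&=q_0-2(a-1-1/a)g,\\
p_2&=-p_1-2aq_1,& q_2&=q_1+2ap_2,& p_3&=p_2-2aq_2,
\end{aligned}
\end{equation}
and $\bar t=t+(p_0+p_1)/a$. Assume that the \emph{margins}
\begin{equation}\label{eq:margins}
\min(p_0,p_1)-|g|,\qquad -q_1,\qquad |q_2|,\qquad R/4-|q_i|,\qquad R/4-|p_i|
\end{equation}
are all positive. Following the flow from one event to the next, we find the twelve events below, which form a \emph{round}. For a pair of events, the position shown is that at the later one.
\[
\begin{array}{c|c|c|l|l}
i&\mbox{type}&\mbox{speed }\nu_i&\mbox{time}&(Q,q,P,p)\\\hline
1&\mbox{dual}&1&t-p_0&(R-p_0,\ q_0,\ p_0,\ p_0)\\
2&\mbox{primal}&a&t-g&(R-p_0,\ R-p_0,\ g,\ p_0)\\
3,4&\mbox{dual}&a&t-g+(p_0\mp g)/a&(R-p_1,\ R-|g|,\ g,\ -|g|)\\
5&\mbox{primal}&a&\bar t-g&(R-p_1,\ R-p_1,\ g,\ -p_1)\\
6&\mbox{dual}&1&\bar t+p_1&(R-p_1,\ q_1,\ -p_1,\ -p_1)\\
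7,8&\mbox{primal}&1&\bar t+R\mp|q_1|&(-|q_1|,\ q_1,\ |q_1|-R,\ p_2)\\
9,10&\mbox{dual}&1&\bar t+2R\mp p_2&(|p_2|-R,\ q_2,\ |p_2|,\ p_2)\\
11,12&\mbox{primal}&1&\bar t+3R\mp|q_2|&(|q_2|,\ q_2,\ R-|q_2|,\ p_3)
\end{array}
\]
Here, event 6 uses the identity $q_1=R-p_1-a(p_1+g)$. The round ends in the state $(\bar t+4R,R,(q_2,p_3))$.

The reflection $(q,p)\mapsto(-q,-p)$ is a symmetry of the flow. If the second entry of $\z$ has sign $\omega$, we therefore apply \eqref{eq:round} to $(q_0,p_0)=\omega\z$ and reflect back. We also note that $q_1=p_1=0$ when $(q_0,p_0)=R\z^\circ$, where $\z^\circ:=(2-2/a-2/a^2,\ 2/a^2)$. So a round maps
\begin{equation}\label{eq:return}
\z\mapsto M(\z-\omega R\z^\circ),
\end{equation}
where
\[
M=\begin{pmatrix}1-4a^2&-2a\\8a^3-4a&4a^2-1\end{pmatrix}
\begin{pmatrix}-1+\frac2a+\frac2{a^2}&-2a+\frac4a+\frac2{a^2}\\[2pt]-\frac2{a^2}&1-\frac2a-\frac2{a^2}\end{pmatrix}
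\simeq\begin{pmatrix}4a^2&8a^3\\-8a^3&-16a^4\end{pmatrix}.
\]
The symbol $\simeq$ means entrywise equality up to factors $1+\bigO(1/a)$, and in this subsection the constants in $\bigO(\cdot)$ are absolute. Both factors have determinant $-1$. Hence $M$ has eigenvalues $\Lambda\simeq-16a^4$ and $1/\Lambda$, with eigenvectors
\[
\z^+\simeq(-1/(2a),\ 1),\qquad \z^-\simeq(1,\ -1/(2a)),
\]
normalized so that the entries shown as $1$ equal $1$. We write $\z=\zeta\z^++\chi\z^-$. The coordinates of $\z^\circ$ are $\zeta^\circ\simeq1/a$ and $\chi^\circ\simeq2$.

For a sequence $\omega=(\omega_0,\omega_1,\ldots)$ of signs, let $\z^*_j(\omega)$ have the coordinates
\begin{equation}\label{eq:zstar}
\zeta_j^*=\zeta^\circ\sum_{i\ge0}\Lambda^{-i}\omega_{j+i},\qquad
\chi_j^*=\Lambda^{-j}\chi_0^*-\chi^\circ\sum_{i=1}^j\Lambda^{-i}\omega_{j-i}.
\end{equation}
The constant $\chi_0^*\simeq1/(2a^2)$ is chosen so that the first entry of $\z_0^*(1,1,\ldots)$ vanishes.

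\begin{lemma}\label{lem:horseshoe}
Let $a$ be large. For every $\omega$ and $R>0$, the vectors $R\z_j^*(\omega)$ belong to consecutive states of an orbit of the flow. Round $j$ has sign $\omega_j$, its $q_2$ has sign $-\omega_j\omega_{j+1}$, and its margins are at least $R/a^3$.
\end{lemma}
\begin{proof}
By \eqref{eq:zstar}, these vectors obey \eqref{eq:return} with signs $\omega_j$. Also $\zeta^*_j\simeq\omega_j/a$, and $\chi_j^*=\bigO(a^{-4})$ for $j\ge1$. In round $j$ this gives
\[
p_0\simeq R/a,\quad q_0=\bigO(R/a^2),\quad p_3\simeq\omega_j\omega_{j+1}R/a,\quad q_2\simeq-\omega_j\omega_{j+1}R/(2a^2).
\]
From \eqref{eq:round} we get, in turn, $g=\bigO(R/a^2)$, $p_1\simeq R/a$, $p_2=p_3+2aq_2=\bigO(R/a^2)$, and $q_1=-(p_1+p_2)/(2a)\simeq-R/(2a^2)$.
\end{proof}

Once $(\omega_j,\omega_{j+1})$ is given, the signs of $q_1$ and $q_2$ are known. The next state and the event times are then affine functions of $Z$, and we extend them to all $Z\in\R^4$. Denote the next state by $\Phi(Z)$. Let $T_i(Z)$ be the time of event $i$, increased by $1/2$ if the event is dual.

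\begin{lemma}\label{lem:slopes}
Let $a$ be large. In Lemma~\ref{lem:horseshoe}, fix $R$, the value of $t$ in round $J$, and $\omega_0,\ldots,\omega_{N-1}$. For $J\le j\le N-2$, the time $T_i$ in round $j$ is an affine function of
\begin{equation}\label{eq:X}
X:=\sum_{h\ge0}\Lambda^{-h}\omega_{N+h}.
\end{equation}
Its slope $\sigma_{ji}$ satisfies $|\kappa_j|/2\le|\sigma_{ji}|\le9a^3|\kappa_j|$, where $\kappa_j:=R\zeta^\circ\Lambda^{j-N}$. Moreover, with $e,e'$ ranging over the pairs $(j,i)$:
\begin{enumerate}
\item[(a)] $|\sigma_{j+1,i}|\ge8|\sigma_{ji}|$;
\item[(b)] $\big||\sigma_e|-|\sigma_{e'}|\big|\ge a^{-5}|\sigma_{e'}|$ for $e\ne e'$;
\item[(c)] the numbers $|\sigma_e|$ that are at most $\frac23|\sigma_{e'}|$ have sum at most $\frac18|\sigma_{e'}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:zstar}, the vector $(q_0,p_0)$ of round $j$ is affine in $X$ with slope $\omega_j\kappa_j\z^+$. Each earlier round $j'\ge J$ adds $\bigO(|\kappa_{j'}|/a)$ to the slope of $t$, for a total of $\bigO(|\kappa_j|a^{-5})$. Measure the slopes of round $j$ in units of $\omega_j\kappa_j$. Up to $\bigO(a^{-3})$, those of $g$, $p_1$ and $\bar t$ are
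\[
1+\frac1a-\frac1{2a^2},\qquad 1-\frac2a-\frac2{a^2},\qquad \frac2a-\frac2{a^2},
\]
and so those of $T_1,\ldots,T_6$ are
\[
-1,\quad -1-\frac1a+\frac1{2a^2},\quad -1-\frac1a-\frac1{2a^2},\quad -1+\frac1a+\frac3{2a^2},\quad -1+\frac1a-\frac3{2a^2},\quad 1-\frac4{a^2}.
\]
The slopes of $q_1,p_2,q_2$ are $\simeq-2a,\ 4a^2,\ 8a^3$. Within each of the last three pairs of events, the absolute slopes differ by twice the slope of $\bar t$, which is $\simeq4/a$.

Since $|\kappa_{j+1}/\kappa_j|\simeq(2a)^4$, the absolute slopes of all rounds fall into clusters of at most six, and consecutive clusters have ratio $\simeq2a$. Inside a cluster, the ratios are $1+\bigO(1/a)$ and differ from $1$ by at least $a^{-5}$. All the claims follow.
\end{proof}

If the signs in \eqref{eq:X} are independent and uniform, the law of $X$ is the Bernoulli convolution with ratio $1/|\Lambda|$. By a theorem of Erd\H{o}s \cite{Erdos}, sharpened by Kahane \cite{Kahane} (see also \cite{Shmerkin}), for Lebesgue-almost every ratio in $(0,1)$ there are $C_0,\vartheta>0$ such that
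\begin{equation}\label{eq:decay}
\big|\E\exp(2\pi\mathrm i\,\sigma X)\big|\le C_0|\sigma|^{-\vartheta}\qquad\mbox{for all real }\sigma\ne0.
\end{equation}
The trace of $M$ is a Laurent polynomial in $a$ with leading term $-16a^4$, so $d\Lambda/da\neq0$ for large $a$. Thus \eqref{eq:decay} holds for almost every large $a$. We fix such an $a$. In the rest of this section, the constants in $\bigO(\cdot)$ and $\Omega(\cdot)$ depend only on $a$.

\subsection{Relating the iterates to the flow}
In this subsection we assume that $\lambda_k$ is nondecreasing, that $\lambda_k\ge2a$ eventually, and that $\lambda_k^2=o(k)$. For real $T$ we write $\lambda_T:=\lambda_{\lfloor T\rfloor}$. Let $\clip(x):=\max(-1,\min(1,x))$. Define the widths $w_{ik}:=\lambda_k/\nu_i$ for primal events and $w_{ik}:=\lambda'_k/(2\nu_i)$ for dual events. The \emph{kick} of event $i$ is
\[
K_i(T):=\sum_{k\ge2}\Big(\clip\big((k-T)/w_{ik}\big)-\clip\big(2(k-T)\big)\Big).
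\]
Let $F_w(T)$ be the same sum over all $k\in\Z$ with a constant width $w$. It is odd and $1$-periodic, and $F_w'(T)=2-\#\{k:|k-T|<w\}/w$ almost everywhere. Integrating the Fourier series of $F_w'$ gives
\begin{equation}\label{eq:F}
F_w(T)=\sum_{h\ge1}\beta_h\sin(2\pi hT),\qquad\beta_h=-\frac{\sin(2\pi hw)}{\pi^2h^2w}.
\end{equation}
If $\theta$ is the fractional part of $2w$, then $\int_0^1|F_w'|=2\theta(1-\theta)/w$. Using $|\sin hx|\le h|\sin x|$ and $\sin\pi\theta\ge\pi\theta(1-\theta)$, we conclude that
\begin{equation}\label{eq:Fbounds}
|\beta_h|\le|\beta_1|/h,\qquad \int_0^1|F'_w|\le2\pi|\beta_1|.
\end{equation}

\begin{lemma}\label{lem:kick}
For large $T$, only indices in the window $|k-T|\le2\lambda_T$ contribute to $K_i(T)$. If $w$ and the widths $w_{ik}$ in this window lie in $[w^-,w^+]$ with $w^-\ge1$, then
\begin{equation}\label{eq:freeze}
|K_i(T)-F_w(T)|\le3(w^+-w^-).
\end{equation}
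Furthermore, $K_i(T)$ and, almost everywhere, $K_i'(T)$ are $\bigO(1/\lambda_T+\lambda_T^2/T)$.
\end{lemma}
\begin{proof}
Since $w_{ik}\le\lambda_k=o(k)$, a contributing index has $k\le2\lfloor T\rfloor$, and so $|k-T|\le\lambda_k\le2\lambda_T$. Each term of $K_i$ and of $F_w$ lies between the corresponding terms for the widths $w^-$ and $w^+$. The function $|\clip(x/w^-)-\clip(x/w^+)|$ consists of two tents of area $(w^+-w^-)/2$ and height at most $w^+-w^-$. The sum of a tent over a unit grid is at most its area plus its height, which proves \eqref{eq:freeze}.

We have $0\le\lambda_{k+1}-\lambda_k\le\mu_k$ and $\lambda_k'=\lambda_{k-1}+\mu_{k-1}$. Hence the widths in the window lie in an interval with $w^-=\Omega(\lambda_T)$ and $w^+-w^-=\bigO(\lambda_T^2/T)$. The bound on $K_i$ now follows from \eqref{eq:F} and \eqref{eq:freeze}. The bound on $K_i'$ follows from
\[
2-(2w^++1)/w^-\le K_i'(T)\le2-(2w^--1)/w^+.\qedhere
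\]
\end{proof}

We say that the iterates \emph{pass through} the state $Z$ if, at $k=\lfloor t-R/2\rfloor$, the vector $\bu_k$ agrees with the motion $Z$ at time $k$, and $\bv_k$ agrees with it at time $k-1/2$.

\begin{lemma}\label{lem:round}
Fix the two signs of a round. Suppose the iterates pass through a state $Z$ that has these signs and margins at least $R/(2a^3)$. If $t-R/2$ and $R/\lambda_{t+5R}$ are large enough, then the iterates also pass through
\begin{equation}\label{eq:perturbed}
Z'=\Phi(Z)+\sum_{i=1}^{12}K_i(\hat T_i)\,\bm d_i,\qquad\mbox{where}\quad
\hat T_i=T_i(Z)+\sum_{i'<i}d_{ii'}K_{i'}(\hat T_{i'}),
\end{equation}
and $k\M_k=R+\bigO(\lambda_{t+5R})$ in between. The vectors $\bm d_i$ and the numbers $d_{ii'}$ depend only on $a$ and the signs. The $R$-entry of $\bm d_i$ is $-\nu_i/2$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_{t+5R}$. By the table and the margins, events are $\Omega(R)$ apart, except possibly within the pairs $3,4$ and $9,10$. The entries of $\bv$, and the lead of the largest entry of $\bu$ over the others, are $\Omega(R)$ in absolute value, except that each vanishes linearly at its own events. The largest entry of $\bu$ is always $\Omega(R)$. These facts persist under displacements of size $\bigO(\lambda)$. Outside the windows of the events, both projections in \eqref{eq:uv} are therefore vertices, and the iterates follow the flow exactly.

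Consider a primal event $i$ that occurs at time $T$ on the orbit currently followed. In its window $\s_k$ is constant, so $\bu_k$ continues to follow the flow. The projection $\r_{k+1}$ gives the weight $\frac12(1+\clip((k-T)/w_{ik}))$ to the incoming column and the rest to the outgoing one. The flow uses the incoming column for a fraction $\frac12(1+\clip(2(k-T)))$ of the interval $[k-\frac12,k+\frac12]$. Summing over $k$, the iterates leave the window on an orbit displaced by $K_i(T)/2$ times the jump in velocity. Inside the window the displacement is $\bigO(\lambda)$.

At a dual event at time $T-1/2$, the vector $\r_k$ is constant and $\bv_k$ follows the flow. The relevant entry of $\s_k$ is $\pm\frac12\clip((k-T)/w_{ik})$, while its average along the flow over $[k-1,k]$ is $\pm\frac12\clip(2(k-T))$. The conclusion is the same. The two events of the pair $3,4$ involve different entries of $\bv$, and so do those of $9,10$. As $\proj_\Gamma$ acts entrywise, their displacements add even if their windows overlap.

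Later event times and the final state depend affinely on each displacement, which gives \eqref{eq:perturbed}. At event $i$, the time derivative of one of the two maxima in $H$ jumps by $\nu_i$. Since the flow conserves $H$, the derivative of the other jumps by $-\nu_i$. The displacement acts on the arguments of this other maximum, which is linear near the event. So $H$ changes by $-\nu_iK_i/2$.
\end{proof}

We now study \eqref{eq:perturbed} as a recursion $Z_j\mapsto Z_{j+1}$ on all of $\R^4$, driven by the signs $(\omega_j,\omega_{j+1})$. The hypotheses of Lemma~\ref{lem:round} will be checked afterwards. Take a large $R_0$, redefine $K_i(T):=K_i(R_0/2)$ for $T<R_0/2$, and let
\[
\eps:=\sup_{T\ge R_0/2}\big(1/\lambda_T+\lambda_T^2/T\big).
\]
By Lemma~\ref{lem:kick}, the term added to $\Phi(Z)$ has size and Lipschitz constant $\bigO(\eps)$. We start from $t_0=R_0+1$ and $\chi_0=R_0\chi_0^*$, leaving $\zeta_0$ free.

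\begin{lemma}\label{lem:orbits}
If $\eps$ is small enough, then for each $\omega$ one can choose $\zeta_0$ so that
\begin{equation}\label{eq:shadow}
\z_j=R_j\z_j^*(\omega)+\bigO(\eps)\qquad\mbox{for all }j\ge0.
\end{equation}
If two sequences agree before index $N$, then for $j<N$ the differences between their orbits satisfy
\begin{equation}\label{eq:cone}
|\delta t_j|,\,|\delta\chi_j|\le|\delta\zeta_j|,\qquad|\delta R_j|\le\sqrt\eps\,|\delta\zeta_j|,
\end{equation}
and $\delta\zeta_j=\bigO(|R_j||\Lambda|^{j-N}+\eps)$, with $R_j$ taken from either orbit.
\end{lemma}
\begin{proof}
We have $R_{j+1}=R_j+\bigO(\eps)$ and $\zeta_{j+1}=\Lambda(\zeta_j-\omega_jR_j\zeta^\circ-e_j)$ with $e_j=\bigO(\eps)$. The series $\sum_{j\ge0}\Lambda^{-j}(\omega_jR_j\zeta^\circ+e_j)$ is a bounded continuous function of $\zeta_0\in\R$, so it has a fixed point. For this $\zeta_0$,
\[
\zeta_j=\sum_{i\ge0}\Lambda^{-i}(\omega_{j+i}R_{j+i}\zeta^\circ+e_{j+i})=R_j\zeta_j^*+\bigO(\eps).
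\]
In each round, $\chi_j-R_j\chi_j^*$ is divided by $\Lambda$ and changed by $\bigO(\eps)$. It starts at zero, so \eqref{eq:shadow} holds.

The inequalities \eqref{eq:cone} are trivial for $j=0$. Suppose they hold for some $j\le N-2$. Both orbits then undergo the same map, and for small $\eps$,
\[
|\delta t_{j+1}|,\,|\delta\chi_{j+1}|\le3|\delta\zeta_j|,\qquad
|\delta R_{j+1}|\le3\sqrt\eps\,|\delta\zeta_j|,\qquad
|\delta\zeta_{j+1}|\ge(|\Lambda|-1)|\delta\zeta_j|.
\]
So they hold for $j+1$. Finally, \eqref{eq:zstar} and \eqref{eq:shadow} give $\delta\zeta_j=\bigO(|\delta R_j|+|R_j||\Lambda|^{j-N}+\eps)$, and the first term is absorbed by \eqref{eq:cone}.
\end{proof}

\subsection{Choosing the phases}
The next lemma says that some value of $X$ makes the kicks of $L$ consecutive rounds add up to a gain. Their sum has mean $\bigO(\log L)$, and we show that it fluctuates by much more. The fourth-moment step is a classical device for lacunary series \cite[Chapter V]{Zygmund}.

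\begin{lemma}\label{lem:phases}
For every $C\ge1$, the following holds when $L$ is large enough. For $0\le j<L$ and $1\le i\le12$, let $\psi_{ji}$ be an affine function of $X$ with slope $\sigma_{ji}$. Suppose the slopes satisfy (a)--(c) of Lemma~\ref{lem:slopes} and
\[
C^{-1}|\Lambda|^j/L\le|\sigma_{ji}|\le C|\Lambda|^j/L.
\]
Let $f_1,\ldots,f_{12}$ be real multiples of functions of the form $F_w$, and let $\beta$ be the largest absolute value of their first sine coefficients. Then there is a value of $X$ of the form \eqref{eq:X} such that
\[
\sum_{j,i}f_i(\psi_{ji}(X)+\epsilon_{ji})\ge\beta\qquad\mbox{whenever all }|\epsilon_{ji}|\le C/L.
\]
\end{lemma}
\begin{proof}
In this proof, constants may also depend on $C$. If $\beta=0$, all the $f_i$ vanish by \eqref{eq:Fbounds}. Otherwise scale so that $\beta=1$. Then the $h$th coefficient of each $f_i$ is at most $1/h$ in absolute value, and $\int_0^1|f_i'|\le2\pi$. Let the signs be random, and put $\Sigma:=\sum_{j,i}f_i(\psi_{ji})$. Let $V$ be the sum over $j,i$ of the variation of $f_i$ on $[\psi_{ji}-C/L,\psi_{ji}+C/L]$. It suffices to show that $\Sigma-V\ge1$ with positive probability.

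The Erd\H{o}s-Tur\'an inequality \cite[Chapter 2]{KN} implies that the probability that a random variable $\psi$ lies in a given arc modulo $1$ differs from the length of the arc by $\bigO(\sum_{h\ge1}h^{-1}|\E\exp(2\pi\mathrm ih\psi)|)$. For $\psi_{ji}$, this difference is $\bigO(\min(1,|\sigma_{ji}|^{-\vartheta}))$ by \eqref{eq:decay}. The sine series gives the same bound for $|\E f_i(\psi_{ji})|$. These bounds sum to $\bigO(\log L)$. The expected variation of the term $(j,i)$ is $\int_0^1|f_i'(T)|\Pr[\dist(\psi_{ji}-T,\Z)\le C/L]\,dT$. Therefore
\begin{equation}\label{eq:mean}
|\E\Sigma|+\E V=\bigO(\log L).
\end{equation}

Choose $i^*$ whose first coefficient $\beta^*$ is $\pm1$, and define the test function
\[
W:=\beta^*\sum_{L/2\le j<L}\sin(2\pi\psi_{ji^*}).
\]
Expand $W^4$ into $\bigO(L^4)$ exponentials. In $\bigO(L^2)$ of them the four slopes cancel in pairs. In each of the others, (a) shows that the frequency is at least $5/8$ of the largest uncancelled slope in absolute value, so it is exponentially large in $L$. By \eqref{eq:decay}, $\E W^4=\bigO(L^2)$.

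Next fix $e'=(j,i^*)$ with $j\ge L/2$, and let $s:=|\sigma_{e'}|$, which is exponentially large in $L$. Expand $\E[\Sigma\,\beta^*\sin(2\pi\psi_{e'})]$ over events $e$ and harmonics $h$. The series converges absolutely by \eqref{eq:F}. The term $(e',1)$ is $\E\sin^2(2\pi\psi_{e'})=1/2+o(1)$. By \eqref{eq:decay}, any other term has absolute value at most
\[
h^{-1}\min\Big(1,\ C_0\big|h|\sigma_e|-s\big|^{-\vartheta}\Big).
\]
For a given $e$, the terms with $h|\sigma_e|>2s$ sum to $\bigO(s^{-\vartheta})$. Those with $h|\sigma_e|\le2s$ and $|h|\sigma_e|-s|>\sqrt s$ sum to $\bigO(Ls^{-\vartheta/2})$, because $\log h=\bigO(L)$ for them. Over all $12L$ events, these two kinds contribute $o(1)$.

In the remaining terms, $|h|\sigma_e|-s|\le\sqrt s$. By (b) they have $h\ge2$, so $|\sigma_e|\le2s/3$. For each $e$ there are at most $1+2\sqrt s/|\sigma_e|$ of them, and each is at most $1/h\le2|\sigma_e|/s$. By (c), their total is at most $1/4+48L/\sqrt s$. Thus $\E[\Sigma\,\beta^*\sin(2\pi\psi_{e'})]\ge1/4-o(1)$, uniformly in $j$. For large $L$,
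\[
L/12\le\E[\Sigma W]\le\|\Sigma\|_\infty^{1/4}\,(\E|\Sigma|)^{3/4}\,(\E W^4)^{1/4}=\bigO(L^{3/4})\,(\E|\Sigma|)^{3/4}.
\]
Here we used H\"older's inequality and $\|\Sigma\|_\infty=\bigO(L)$. So $\E|\Sigma|=\Omega(L^{1/3})$. Together with \eqref{eq:mean}, this gives
\[
\E[\max(\Sigma,0)-V]=\tfrac12\E|\Sigma|+\tfrac12\E\Sigma-\E V>1
\]
for large $L$. Since $V\ge0$, we have $\Sigma-V>1$ with positive probability.
\end{proof}

\subsection{Proving that the gains accumulate}
By \eqref{eq:F}, the gain available at iteration $k$ is governed by $G(\lambda_k)$, where
\[
G(\lambda):=\frac{\dist(2\lambda,\Z)}{\lambda}.\qquad\mbox{We put}\quad S_k:=\sum_{j=1}^kG(\lambda_j).
\]

\begin{theorem}\label{thm:hard}
There are constants $a,\bar\lambda,c_0>0$ with the following property. Consider a schedule such that $\lambda_k$ is nondecreasing, $\lim_k\lambda_k\in[\bar\lambda,\infty]$, and $S_k/\lambda_k^2\to\infty$. Then the instance \eqref{eq:hard} has a starting point $\x_1\ge\bz$, $\y_1\in\Gamma$ from which
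\[
\M_k\ge c_0\sqrt{S_k}/k\qquad\mbox{for all large }k.
\]
After a fifth column depending on the schedule is appended, the same bound holds from a starting point in $\Delta\times\Gamma$.
\end{theorem}
\begin{proof}
We will apply Lemma~\ref{lem:phases} with a constant $C$ that depends only on $a$. Fix a large $L$ accordingly, and let $\bar\lambda:=2a+2L^4$. Since $S_k\le k/\lambda_1$, we have $\lambda_k^2=o(k)$. So the preceding lemmas apply, and $\eps\le L^{-4}$ once $R_0$ is large. To each $\omega$ we attach an orbit from Lemma~\ref{lem:orbits}.

Let $\Theta_k:=\lambda_k-\mu_k$, which is nonnegative and nondecreasing. Since $\lambda'_{k+1}=\lambda_k+\mu_k$, the widths of any one event vary by at most $\Theta_{k'}-\Theta_k$ over the indices in $(k,k']$.

We choose the signs in stages $l=0,1,\ldots$. Stage $l$ concerns the block of $L$ rounds that starts at $J=lL$. It has a reference sequence $\omega^{(l)}$, whose values of $t_J$ and $R_J$ we call $t^{\rm ref}$ and $R^{\rm ref}$. Define the integer $N_l$ by
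\begin{equation}\label{eq:N}
1/L\le R^{\rm ref}|\Lambda|^{J-N_l}<|\Lambda|/L,
\end{equation}
and let $\mathcal W_l$ be the set of sequences that agree with $\omega^{(l)}$ before index $N_l$. The induction hypothesis is that every $\omega\in\mathcal W_l$ satisfies
\begin{equation}\label{eq:inv}
k:=\lfloor t_J-R_J/2\rfloor\ge R_0/2\qquad\mbox{and}\qquad R_J+C_1\Theta_k\ge\sqrt{2c_1S_k}.
\end{equation}
Here $c_1:=1/(5\pi^2L)$, and $C_1=\bigO(L)$ is specified below. For $l=0$ we take $\omega^{(0)}=(1,1,\ldots)$, and \eqref{eq:inv} holds for large $R_0$ because $S_k\le k/\lambda_1$.

Assume \eqref{eq:inv}. As $\Theta_k\le\lambda_k=o(\sqrt{S_k})$, for large $R_0$ it implies
\begin{equation}\label{eq:Rlarge}
R_J\ge\sqrt{c_1S_k}.
\end{equation}
Also $\lambda_{k+7LR_J}\le\lambda_k+7LR_J\mu_k$, and $\mu_k\to0$. By choosing $R_0$ large, we can thus make $R_J$ and $R_J/\lambda_{k+7LR_J}$ exceed any given constant, uniformly in $l$ and $\omega$. In particular $N_l>J+L$. By Lemma~\ref{lem:horseshoe} and \eqref{eq:shadow}, every state of the block meets the sign, margin and size conditions of Lemma~\ref{lem:round}. The index $k':=\lfloor t_{J+L}-R_{J+L}/2\rfloor$ satisfies $k<k'\le k+5LR_J$, and all windows of the block lie in $(k,k')$.

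We next locate the events. By Lemma~\ref{lem:orbits} and \eqref{eq:N}, every $\omega\in\mathcal W_l$ has $t_J=t^{\rm ref}+\bigO(1/L)$ and, throughout the block,
\[
R_j=R^{\rm ref}+\bigO(L^{-3}),\qquad \z_j=R^{\rm ref}\z_j^*(\omega)+\bigO(L^{-3}).
\]
Adding up the lengths of at most $L$ rounds, we see that the time $\hat T_i$ of round $J+j$ is $\psi_{ji}(X)+\bigO(1/L)$. Here $\psi_{ji}$ is the corresponding time in Lemma~\ref{lem:slopes}, taken with $R^{\rm ref}$, $t^{\rm ref}$ and $N=N_l$. By \eqref{eq:N}, its slopes meet the hypotheses of Lemma~\ref{lem:phases}.

The index $\bar k:=\lfloor t^{\rm ref}\rfloor$ lies in $(k,k')$ for every $\omega\in\mathcal W_l$. Apply Lemma~\ref{lem:phases} to the functions $f_i:=-\frac12\nu_iF_{w_{i\bar k}}$. Event 7 has width $\lambda_{\bar k}$, so \eqref{eq:F} gives $\beta\ge G(\lambda_{\bar k})/\pi^2$. Let $\omega^{(l+1)}\in\mathcal W_l$ realize the value of $X$ supplied by the lemma. Since $R$ changes by less than $1$, we have $N_{l+1}\ge N_l+L-1$. So $\mathcal W_{l+1}\subset\mathcal W_l$, and on $\mathcal W_{l+1}$ the value of $X$ varies by $\bigO(|\Lambda|^{-L})$ and each $\psi_{ji}$ by $\bigO(1/L)$. The constants in these $\bigO(1/L)$ terms do not depend on $L$, so one $C$ covers them. For every $\omega\in\mathcal W_{l+1}$ we conclude that
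\begin{align*}
R_{J+L}-R_J&\ge G(\lambda_{\bar k})/\pi^2-\bigO(L)(\Theta_{k'}-\Theta_k)\\
&\ge c_1(S_{k'}-S_k)/R_J-C_1(\Theta_{k'}-\Theta_k).
\end{align*}
Here, the first line uses the $R$-entry of \eqref{eq:perturbed}, the estimate \eqref{eq:freeze}, and Lemma~\ref{lem:phases}. The second, which specifies $C_1$, uses $k'-k\le5LR_J$ and the fact that $G$ is $3$-Lipschitz on $[1,\infty)$. Thus $B:=R_J+C_1\Theta_k$ increases by at least $c_1(S_{k'}-S_k)/B$, and $B^2$ by at least $2c_1(S_{k'}-S_k)$. This proves \eqref{eq:inv} at stage $l+1$.

Let $\omega$ be the common point of the nested sets $\mathcal W_l$. We must find a starting point whose iterates pass through its state $Z_0$. Since $\omega\in\mathcal W_0$, the choice of $\chi^*_0$ gives $q_0=\bigO(1/L)$, so we may assume $|q_0|\le1$. Take $\y_1=(q_0,-q_0)^T/(2a)\in\Gamma$. As long as both entries of $\bv_k$ are at least $\lambda_k'/2$, the vector $\bu_k$ has $(Q,q)=(k-1,q_0)$, as $Z_0$ requires. These values of $\bu_k$ determine $\r_{k+1}$, which is the first unit vector from some index $k_*$ on, with $k_*$ depending only on the schedule. They therefore determine $\bv_{k_*}-\bv_1=\bigO(k_*)$. Choose $\bv_1$ so that $\bv_{k_*}$ agrees with $Z_0$ at time $k_*-1/2$. For large $R_0$, both entries of $\bv_k$ then exceed $R_0/5\ge\lambda_k'$ up to $k=\lfloor t_0-R_0/2\rfloor$, so the iterates pass through $Z_0$. The columns of $A$ span $\R^2$ and come in opposite pairs, so $\bv_1=-A\x_1$ for some $\x_1\ge\bz$.

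By Lemma~\ref{lem:round}, the iterates pass through every $Z_j$. At any iteration $k''$ of a block that ends at $k'$, that lemma and \eqref{eq:Rlarge} give
\[
k''\M_{k''}\ge\tfrac12R_{J+L}\ge\tfrac12\sqrt{c_1S_{k'}}\ge\tfrac12\sqrt{c_1S_{k''}}.
\]

For the last claim, append the column $A\x_1$ with cost $\|A\x_1\|_1$, and start from the fifth unit vector and $\y_1$. The pair $(\bz,\bz)$ remains optimal. The fifth entry of $\bu_k$ is never positive, because $\y_k\in\Gamma$. Hence the projections never use the new column, $\y_k$ and $\bv_k$ are unchanged, and $\M_k$ does not decrease.
\end{proof}

\section{Optimality of the exponent 2/3}\label{sec:final}
The function $G$ vanishes at half-integers, and a schedule might linger near them. Rescaling the LP prevents this, and gives the main theorem.

\begin{theorem}\label{thm:main}
For every regular schedule, there are an instance with $m\le2$ and $n\le5$ and a starting point in $\Delta\times\Gamma$ such that
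\[
\limsup_{k\to\infty}k^{2/3}\M_k>0.
\]
For $\mu_k=\gamma k^{-\alpha}$, the exponent $2/3$ can be replaced by $\alpha$ if $0\le\alpha\le2/3$, by $1-\alpha/2$ if $2/3<\alpha<1$, and by $1/2$ if $\alpha\ge1$.
\end{theorem}
\begin{proof}
If $\limsup k^{2/3}\mu_k>0$, use Lemma~\ref{lem:large}. If $\lambda_k$ is bounded, apply Lemma~\ref{lem:small} to a small multiple of the schedule and rescale. These two lemmas also give the claims for $\alpha\le2/3$ and $\alpha\ge1$.

For $2/3<\alpha<1$, the sequence $2\lambda_k=2\gamma k^{1-\alpha}$ is equidistributed modulo $1$ \cite[Chapter 1]{KN}. Hence $S_k\ge k/(5\lambda_k)=k^\alpha/(5\gamma)$ for large $k$. As $\alpha>2(1-\alpha)$, Theorem~\ref{thm:hard} applies and gives the exponent $1-\alpha/2$.

In the remaining case, $\lambda_k$ is nondecreasing and unbounded, and $\lambda_k=o(k^{1/3})$. For large $i$, let $k_i$ be the last index with $\lambda_k\le8^i$, and define the $1$-Lipschitz function
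\[
h_i(\rho):=\frac1{k_i}\sum_{j\le k_i}\dist(\rho,\lambda_j^{-1}\Z).
\]
Each lattice in this sum has spacing at least $8^{-i}$. So the mean of $h_i$ over any interval of length $8^{-i}$ is at least $8^{-i}/4$. Every closed interval of that length therefore contains a closed interval of length $8^{-i-1}$ on which $h_i\ge8^{-i-1}$. By nesting, we find $\rho\in[1,2]$ with $h_i(\rho)\ge8^{-i-1}$ for all large $i$.

For the schedule $\rho\mu_k/2$, this gives $S_{k_i}\ge k_i8^{-i-1}$. Since $8^i<\lambda_{k_i+1}=o(k_i^{1/3})$,
\[
\min_{k_i\le k\le k_{i+1}}\frac{S_k}{\lambda_k^2}\ge\frac{k_i}{8^{3i+3}}\to\infty
\qquad\mbox{and}\qquad
\frac{S_{k_i}}{k_i^{2/3}}\ge\frac{k_i^{1/3}}{8^{i+1}}\to\infty.
\]
The first limit shows that Theorem~\ref{thm:hard} applies to this schedule, and the second that $k_i^{2/3}\M_{k_i}\to\infty$. Rescaling the LP returns us to the original schedule.
\end{proof}

Theorem~\ref{thm:hard} also covers $\mu_k=\lambda/k$ whenever $\lambda\ge\bar\lambda$ and $2\lambda\notin\Z$. On the single instance \eqref{eq:hard}, arbitrarily small constant effective step-sizes $1/\lambda$ therefore leave an error of order at least $k^{-1/2}$ from suitable starting points. This contrasts with the rate $1/k$ of alternating projected gradient descent in matrix games \cite{NIKD}.

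\section{Conclusion}
Replacing the weight $k^{-1/2}$ of FWLP-P by $k^{-2/3}$ improves its error bound to $\bigO(k^{-2/3})$, and no regular schedule has a better worst-case rate. A faster method must change something else, such as the regularizer, the averaging, or the regularity of the weights.

Several questions remain. For $2/3<\alpha<1$, our bounds place the worst-case exponent between $2-2\alpha$ and $1-\alpha/2$, and we do not know its value. The parameter $a$ in \eqref{eq:hard} can be almost any large number, but we have not exhibited a specific one. Finally, the starting points in Theorem~\ref{thm:hard} are chosen with great precision. Our results leave open whether smaller weights give a better rate from the origin, from a random starting point, or when the weights are randomized.

\end{document}
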